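# The Price of χ² Robustness in Decentralized Learning Decays with the Cube of the Number of Rounds

Claude

*Autonomous unpublished manuscript*

## Abstract

In distributionally robust decentralized learning, the nodes of a network minimize the worst regularized mixture of their losses. Zecchin, Kountouris and Gesbert solve this problem with compressed messages at rate $O(T^{-1/2})$ in the number of rounds $T$. We determine how far this rate can be improved for smooth convex losses and the $\chi^2$ regularizer. For network diameter $D$, compression parameter $\delta$ and regularization weight $\alpha$, the worst-case number of rounds needed to reach accuracy $\epsilon\le\alpha$ is

$$\tilde\Theta\left(\frac1\delta\left[D\sqrt{\frac{LR^2}{\epsilon}}+\Big(\frac{D^2G^2R^2}{\alpha\epsilon}\Big)^{1/3}\right]\right),$$

where $L$, $G$ and $R$ bound the smoothness, the gradients and the domain. The first term is the cost of minimizing an average. The second is the price of robustness, and it arises even for affine losses. The lower bound covers randomized algorithms that handle vectors through linear combinations and inner products, even when dual variables are exchanged for free. It follows from a trade-off between adaptivity and the number of matrix-vector products needed to solve a linear system. A pipelined sketching algorithm attains the bound.

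## 1 Introduction

Decentralized learning lets a network of devices train one model through messages between neighbors. When the devices hold different data, the minimizer of the average loss can serve some of them poorly. The distributionally robust formulation of Mohri et al. (2019) addresses this by letting an adversary reweight the devices, at a penalty for departing from the nominal weights.

Zecchin et al. (2022) brought this formulation to general networks. In each round of their algorithm, AD-GDA, a link carries one compressed model vector and one uncompressed vector of weights. For convex losses the error is $O(1/(\rho^2\delta\sqrt T))$, where $\rho$ is the spectral gap. Their experiments use the $\chi^2$ penalty.

In this work we ask what the best algorithm can achieve over the same links. On a star, robustness requires no additional rounds, because the server sees every gradient (Lan and Zhang, 2023). On a general network, many gradients may have to share one long path. The network can spend its time shipping gradients along that path or iterating on their weighted sums. We show that balancing the two is optimal.

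| | Error after $T$ rounds |
|---|---|
| AD-GDA (also allows stochastic gradients) | $1/(\rho^2\sqrt T)$ |
| Accelerated gradient method on a spanning tree | $LD^2/T^2+D^2/(\alpha T^2)$ |
| Lower bound for the average loss | $LD^2/T^2$ |
| **This work, lower and upper bound** | $LD^2/T^2+D^2/(\alpha T^3)$ |

*Table 1: Rates for $G=R=\delta=1$ and errors below $\alpha$, without logarithms. For AD-GDA only the dependence on $\rho$ and $T$ is shown.*

**Contributions:**

- We prove that robustness forces an error of order $G^2R^2D^2/(\alpha\delta^3T^3)$, even with affine losses, unlimited local computation and free scalar communication (Theorem 4.1).
- We prove that an $n$-dimensional linear system with condition number $O(s)$ requires $\Omega(s)$ adaptive batches of matrix-vector products, even if $n/500$ products are allowed in total (Theorem 4.2).
- We give an algorithm that matches the lower bound up to logarithms, on every connected network and with every contractive compressor (Theorem 4.3).

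## 2 Related Work

**Distributionally robust learning over networks.** Issaid et al. (2022) treat the Kullback–Leibler penalty. Bai et al. (2026) treat the unregularized problem and obtain error $\tilde O(T^{-1/2})$ after $T$ stochastic updates, each with several gossip steps. Lan and Zhang (2023) prove matching round bounds on a star. To our knowledge, the tight dependence on the regularization weight was not known for general networks.

**Lower bounds for decentralized optimization.** The chain constructions of Arjevani and Shamir (2015) and Scaman et al. (2017) give the first term of our bound. They hide gradients behind curvature, so they do not apply to affine losses. Huang et al. (2022) prove lower bounds for worst-case compressors, and Yang et al. (2026) use random erasures for this purpose on networks. Reducing a long, narrow network to a two-party problem with few rounds is an idea from distributed computing (Nanongkai et al., 2011).

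**Matrix-vector complexity.** Dereziński et al. (2026) and Shamir (2026) prove optimal lower bounds on the number $q$ of products needed to solve a linear system, in dimension of order at least $q^2$. Wu and Fang (2026) give a nearly linear bound when the condition number is proportional to the dimension. We need to count batches when $q$ is proportional to the dimension and far exceeds the condition number, which these results do not address.

On the algorithmic side, Karmarkar et al. (2026) solve matrix games with $\tilde O(\epsilon^{-2/3})$ sequential products. We borrow their idea of maintaining a low-rank model of a changing matrix and iterating only on the residual. We build the model with the randomized range finder of Halko et al. (2011), whose products can be pipelined.

## 3 Preliminaries

**Distributed system.** The $m$ nodes form a connected undirected graph of diameter $D\ge1$. Node $i$ has a loss $f_i:\mathbb R^d\to\mathbb R$. Let $\Theta$ be the ball of radius $R$ centered at the origin. The letters $c$ and $C$ denote positive universal constants.

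**Assumption 3.1.** Each $f_i$ is convex and $L$-smooth, $\|\nabla f_i\|\le G$ on $\Theta$, and $LR\le G$.

**Compressed communication.** Model vectors are sent through a compressor $Q$.

**Assumption 3.2.** Conditionally on earlier rounds, every call satisfies $\mathbb E\|Q(v)-v\|^2\le(1-\delta)\|v\|^2$, where $\delta\in(0,1]$.

An example is the *erasure compressor* (Koloskova et al., 2019). In each round, each node is independently *live* with probability $\delta$. A live node's messages arrive intact, and all other messages are replaced by zero. For $\delta=1$ this is uncompressed communication.

**Robust network loss.** Write $f=(f_1,\dots,f_m)$, and let $\Delta$ be the probability simplex. For $\alpha\ge0$ define

$$\Phi(\theta)=h(f(\theta)),\qquad h(\varphi)=\max_{\lambda\in\Delta}\ \langle\lambda,\varphi\rangle-\alpha m\|\lambda-\mathbf 1/m\|^2,\qquad \Phi^*=\min_\Theta\Phi .$$

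Up to a rescaling by $m$, this is the $\chi^2$ objective of Zecchin et al. with equal sample sizes. The function $h$ is convex and monotone. It satisfies $h(0)=0$, $h(\varphi+a\mathbf 1)=h(\varphi)+a$ and $h(\varphi)\ge\frac1m\sum_i\varphi_i$.

**Algorithm class.** We use a version of the linear span model in which coefficients must be computed from observed quantities.

**Definition 3.3.** In a *coordinate-free algorithm*, every node holds a list of vectors, initially $\{0\}$. A public record contains the graph, the parameters and a random seed. Between rounds, node $i$ may perform any finite number of the following operations:

1. append a linear combination of its vectors;
2. for one of its vectors $\theta$, append $\nabla f_i(\theta)$ and post $f_i(\theta)$ on the record;
3. post the inner product of two of its vectors.

In a round, each node picks one of its vectors $v$ for each neighbor, and both nodes append $Q(v)$. All choices are measurable functions of the record. The output $\theta_o$ is a sum of vectors held anywhere in the network.

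The record is visible to all nodes immediately, so dual variables cost nothing. The class contains AD-GDA, gradient tracking, extragradient methods and accelerated gossip.

## 4 Round Complexity of Distributionally Robust Decentralized Learning

Put $u=f/\sqrt m$, and let $J(\theta)\in\mathbb R^{m\times d}$ be its Jacobian. With $\mathcal P=\sqrt m\,\Delta$ and $p_0=\mathbf 1/\sqrt m$,

$$\Phi(\theta)=\max_{p\in\mathcal P}\ \langle p,u(\theta)\rangle-\alpha\|p-p_0\|^2 .$$

The rate has a simple explanation. Since $\|J\|_F\le G$, removing a suitable rank-$k$ part of $J$ leaves operator norm about $G/\sqrt k$. A pipeline collects this part in about $D+k$ rounds. An accelerated method then needs about $GR/\sqrt{k\alpha\epsilon}$ iterations of $D$ rounds each. Balancing the two costs gives $(D^2G^2R^2/(\alpha\epsilon))^{1/3}$.

Algorithm 1 carries this out for a Jacobian that changes along the trajectory. It runs at the root of a breadth-first spanning tree, and all products with $J$ are computed over that tree. For $t\ge1$, let $o_t$ be the largest odd divisor of $t$. Let $t^-=t-t/o_t$, which is $t$ with its lowest nonzero binary digit cleared. Set $o_0=1$, and read matrices with index $0^-$ as zero.

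> **Algorithm 1: Accelerated prox-linear method with pipelined sketches**
>
> **Input:** integers $N,I$ and a number $H>0$. Set $x_0=z_0=0$.
>
> For $t=0,\dots,N-1$:
>
> 1. Set $\beta_t=2/(t+2)$, $\ y_t=(1-\beta_t)x_t+\beta_tz_t$ and $\Theta_t=(1-\beta_t)x_t+\beta_t\Theta$.
> 2. Write $A_t=J(y_t)-J(y_{t^-})$ and $k_t=\lceil DN/o_t^2\rceil$. Draw a standard Gaussian $S_t\in\mathbb R^{k_t\times m}$. Compute $A_t^\top S_t^\top$, an orthonormal basis $V_t$ of its columns, and $A_tV_t$. Set $\hat J_t=\hat J_{t^-}+(A_tV_t)V_t^\top$, and write $E_t=J(y_t)-\hat J_t$.
> 3. Start from $(x,p)=(y_t,p_0)$ and repeat $I$ times: compute $E_t^\top p$ and $E_t(x-y_t)$, and replace $(x,p)$ by the saddle point over $(x',p')\in\Theta_t\times\mathcal P$ of
> $$\langle p',u(y_t)+\hat J_t(x'-y_t)+E_t(x-y_t)\rangle+\langle E_t^\top p,x'\rangle+\tfrac H2\|x'-y_t\|^2-\alpha\|p'-p_0\|^2 .$$
> 4. Set $x_{t+1}=x$ and $z_{t+1}=(x_{t+1}-(1-\beta_t)x_t)/\beta_t$.
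>
> **Output:** $\theta_o=x_N$.

The saddle point in step 3 requires no communication. Its primal part is a combination of vectors held by the root, with coefficients determined by their inner products and the recorded scalars. The algorithm is therefore coordinate-free.

### 4.1 Comparison with existing algorithms

The function $\Phi$ is $(L+G^2/(2\alpha))$-smooth on $\Theta$, which gives the second row of Table 1. Algorithm 1 replaces the resulting square root of $G^2R^2/(\alpha\epsilon)$ by a cube root. It also reduces the factor $D$ in front of this term to $D^{2/3}$, because many products cross the network during one delay. Its outer loop is the accelerated prox-linear method discussed by Lan and Zhang (2023).

### 4.2 Lower Bound

A graph has a *bridge of length $\ell$* if its nodes split into sets $V_A,V_B$, each of size at least $m/3$, and the interior of a path $v_0,\dots,v_\ell$. Here $v_0\in V_A$ and $v_\ell\in V_B$, and every edge outside the path lies within $V_A$ or within $V_B$.

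**Theorem 4.1.** *Consider a graph with a bridge of length $\ell\ge1$ and the erasure compressor. Let $\ell\le\delta T\le cm$ and $d\ge m$. For every coordinate-free algorithm with $T$ rounds there are losses satisfying Assumption 3.1 such that $\Phi$ has a global minimizer in $\Theta$ and*

$$\mathbb E[\Phi(\theta_o)-\Phi^*]\ge c\,\frac{LR^2\ell^2}{(\delta T)^2}+c\min\left\{\frac{G^2R^2\ell^2}{\alpha(\delta T)^3},\ \frac{GR\,\ell}{(\delta T)^{3/2}}\right\}.$$

*The second term is attained by affine losses, and it also holds for $\alpha=0$.*

An average of affine losses can be minimized after one aggregation, so the second term is due entirely to robustness. In the proof, the bridge allows about $\delta T$ matrix-vector products, in about $\delta T/\ell$ batches. The next theorem shows that these do not suffice.

**Theorem 4.2.** *Let $2\le s\le n$ and $\gamma=\sqrt{1-1/s}$. Let $U$ be a Haar-distributed $n\times n$ unitary matrix, let $e$ be a fixed unit vector, and put $x^\star=(I-\gamma U)^{-1}e$. Then $\mathbb E\|x^\star\|^2=s$. Suppose a randomized algorithm obtains at most $n/500$ products with $U$ or $U^*$, in $r$ adaptively chosen batches. Then its output satisfies*

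$$\mathbb E\|\hat x-x^\star\|^2\ge s-1-C_0r$$

*for a universal constant $C_0$.*

Theorem 4.2 makes no span assumption. Its query budget must be linear in $n$ for our application: any polynomial loss would change the exponents in Theorem 4.1.

### 4.3 Upper Bound

**Theorem 4.3.** *Let Assumptions 3.1 and 3.2 hold, and let $0<\epsilon\le\min\{\alpha,GR\}$. Put*

$$\Lambda=1+\ln\frac{m(GR+\alpha)}{\epsilon},\qquad T_\star=D\sqrt{\frac{LR^2}{\epsilon}}+\Big(\frac{D^2G^2R^2}{\alpha\epsilon}\Big)^{1/3}.$$

*With suitable $N,I,H$, Algorithm 1 achieves $\mathbb E[\Phi(\theta_o)-\Phi^*]\le\epsilon$ in $O(\Lambda^3(D+T_\star)/\delta)$ rounds. It does not need the public record. It suffices that each directed link carry one compressed vector and $m$ scalars per round.*

**Corollary 4.4.** *If in addition $D\ge3$, $T_\star\ge CD$ and $d\ge m\ge CT_\star$, then the round complexity of coordinate-free algorithms, over all networks of diameter $D$ and all compressors satisfying Assumption 3.2, lies between $cT_\star/\delta$ and $C\Lambda^3T_\star/\delta$.*

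*Proof.* For the lower bound, join the centers of two stars of nearly equal size by a path of length $\ell=D-2\ge D/3$. Suppose $\delta T\le c'T_\star$ for a small constant $c'$. Since $T_\star\ge CD$, we may add idle rounds so that also $\delta T\ge\ell$. One summand of $T_\star$ is at least $T_\star/2$. If it is the first, then $LR^2\ell^2/(\delta T)^2\ge\epsilon/(36c'^2)$. If it is the second, then $G^2R^2\ell^2/(\delta T)^3\ge\alpha\epsilon/(72c'^3)$. Since $\alpha\ge\epsilon$, Theorem 4.1 gives error above $\epsilon$ in both cases. ∎

## 5 Conclusion

Over the links used by AD-GDA, the error caused by $\chi^2$ robustness can be reduced to order $G^2R^2D^2/(\alpha\delta^3T^3)$, up to logarithms. No coordinate-free algorithm does better in the worst case, even with free dual variables.

The result has four limits. The upper bound uses exact local gradients, so it measures communication and not sample complexity. The lower bound applies to guarantees that rely only on Assumption 3.2, and it does not exclude gains from reading coordinates or exploiting a particular compressor. The two bounds are matched only for $\epsilon\le\alpha$. Finally, they are tight in the diameter, and we do not claim tightness in the spectral gap.

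## A Appendix

### A.1 Useful inequalities

**Proposition A.1.** *Let $W$ be a Haar-distributed $n\times n$ unitary matrix.*

1. *For smooth real $g$, $\operatorname{Var}g(W)\le\frac6n\mathbb E\|\nabla g(W)\|^2$ in the Frobenius metric. This follows from the log-Sobolev inequality of Meckes and Meckes (2013).*
2. *For $j\ge1$, $\mathbb E|\operatorname{tr}W^j|^2=\min\{j,n\}$ (Diaconis and Evans, 2001).*
3. *For fixed orthogonal projectors $\Pi_1,\Pi_2$ of rank at most $q$, $\ \mathbb P(\|\Pi_1W\Pi_2\|>\frac12)\le9^{4q}e^{-(n-1)/16}$.*

For item 3, take $1/4$-nets of the unit spheres of the two ranges, each of size at most $9^{2q}$. The norm is at most $2\max|a^*Wb|$ over the nets, and $\mathbb P(|a^*Wb|>1/4)=(15/16)^{n-1}$.

**Proposition A.2** (Liaw et al., 2017). *Let $A\in\mathbb R^{m\times d}$ be fixed, let $S\in\mathbb R^{k\times m}$ be standard Gaussian, and let $w\ge0$. With probability at least $1-2e^{-w^2}$, every unit vector $x$ satisfies*

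$$\big|\|SAx\|-\sqrt k\|Ax\|\big|\le C(1+w)\|A\|_F .$$

This is the matrix deviation inequality for the image of the unit ball under $A$, whose radius and Gaussian width are at most $\|A\|_F$.

**Proposition A.3.** *Suppose the nonzero entries of $\varphi\in\mathbb R^m$ come in opposite pairs, and let $\nu=\|\varphi\|/\sqrt m>0$. Then $h(\varphi)\ge\min\{\nu^2/(8\alpha),\nu/2\}$.*

*Proof.* Let $\mu\le\nu/2$ be the mean of the positive parts $\varphi_i^+$, and let $t=\min\{1/(2\alpha),2/\nu\}$. The weights $\lambda_i=(1+t(\varphi_i^+-\mu))/m$ lie in $\Delta$. They give $h(\varphi)\ge t\nu^2/2-\alpha t^2\nu^2/2\ge t\nu^2/4$. ∎

### A.2 Proof of Theorem 4.1: Lower bound

**Epochs.** At the start of an epoch, place one token at $v_0$ and one at $v_\ell$. In each round, a token moves one step toward the opposite end if its current node is live. The epoch ends with the round in which the tokens meet or cross, and the next epoch starts immediately. The epochs depend only on the erasures.

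The expected total number of moves is $2\delta T$, and a completed epoch uses at least $\ell$ of them. Call a live transmission $v_0\to v_1$ or $v_\ell\to v_{\ell-1}$ an *emission*. The expected number of emissions is $2\delta T$. By Markov's inequality, with probability at least $1/2$,

$$\#\{\text{completed epochs}\}\le8\delta T/\ell,\qquad\#\{\text{emissions}\}\le8\delta T.\tag{1}$$

We condition on any erasure pattern satisfying (1). The error is nonnegative in both constructions below, so this loses a factor of at most 2.

While the tokens are at $v_a$ and $v_b$ with $a<b$, call $V_A\cup\{v_j:j<b\}$ the *left* nodes and $V_B\cup\{v_j:j>a\}$ the *right* nodes. Every node is left or right. We use the following fact and its mirror image.

(∗) *Suppose a subspace contains the lists of all nodes outside $V_B$ at the start of an epoch, and is mapped into itself by their gradient maps. Then it contains the lists of the left nodes throughout the epoch.*

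Indeed, a nonzero vector can reach the left set only from $v_b$, when $v_b$ is live. In that case the token moves, so the receiver leaves the left set or the epoch ends.

We prove the two terms of the theorem separately. The larger of the two bounds is at least half their sum.

**The affine instance.** Set

$$s=2+18C_0\delta T/\ell,\qquad n=\lceil\max\{128s,\,4500\,\delta T\}\rceil,\qquad\sigma=R/(2\sqrt s).$$

Then $s\le C\delta T/\ell$ and $n\le C\delta T$. In particular $12n\le m$ if the constant in the theorem is small enough.

Take $U,\gamma,e,x^\star$ as in Theorem 4.2. Identify the first $4n$ coordinates of $\theta$ with $(x,y)\in\mathbb C^n\times\mathbb C^n$, and define

$$\mathcal A\theta=y-Ux,\qquad\mathcal B\theta=x-\gamma y .$$

Let $\xi$ range over the $4n$ vectors $\pm e_j,\pm\mathrm ie_j$, where $e_j$ is the standard basis of $\mathbb C^n$. For each $\xi$:

- give the loss $\frac G{\sqrt2}\operatorname{Re}\xi^*\mathcal A\theta$ to $\lfloor m/(12n)\rfloor$ nodes of $V_A$;
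- give the loss $\frac G{\sqrt2}\operatorname{Re}\xi^*(\mathcal B\theta-\sigma e)$ to the same number of nodes of $V_B$.

All other losses are zero. Since $\mathcal A\mathcal A^*=2I$ and $\mathcal B\mathcal B^*=(1+\gamma^2)I$, the gradients have norm at most $G$.

The losses sum to zero, so $\Phi\ge0$. They all vanish at $\theta^\star=\sigma(x^\star,Ux^\star)$, which is therefore a global minimizer. It lies in $\Theta$ whenever $Y:=\|x^\star\|^2/s\le2$.

**Simulation by batches.** Every held vector can be written uniquely as $\mathcal A^*a+\mathcal B^*b$, and its coefficients $(a,b)$ are determined by the record and the erasures. The inner product of two such vectors is

$$\operatorname{Re}\big[2a^*a'+(1+\gamma^2)b^*b'-a^*(U+\gamma I)b'-a'^*(U+\gamma I)b\big].\tag{2}$$

It can be computed from $Ub,Ub'$, or alternatively from $U^*a,U^*a'$. A loss value is an inner product with the node's own gradient, plus a known constant.

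At the end of each epoch, a simulator submits one batch. It asks for $Ub$ for every vector emitted by $v_\ell$ in that epoch, and for $U^*a$ for every vector emitted by $v_0$.

At the start of an epoch, the $b$-coefficients held outside $V_B$ are combinations of those emitted by $v_\ell$, all of which have been queried. By (∗), the $b$-coefficients of left nodes stay in the queried span throughout the epoch. The same holds for the $a$-coefficients of right nodes. So the simulator can evaluate (2) at every node and reproduce the whole record.

The output has $x$-component $x=b-U^*a$, which one more query reveals. By (1), the simulator uses $r\le9\delta T/\ell$ batches and at most $9\delta T\le n/500$ products.

**Distance to the solution.** Let $\hat x$ be the projection of $x/\sigma$ onto the ball of radius $\sqrt{2s}$. Theorem 4.2 gives $\mathbb E\|\hat x-x^\star\|^2\ge s/2$.

By Lemma A.5 below, $\mathbb EY=1$ and $\operatorname{Var}Y\le4s/n\le1/32$. On $\{Y>2\}$ we have $\|\hat x-x^\star\|^2\le4sY\le8s(Y-1)^2$, so this event contributes at most $s/4$ to the expectation. On $\{Y\le2\}$ we have $\|\hat x-x^\star\|^2\le8s$. Hence

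$$\mathbb P\big(Y\le2,\ \|\hat x-x^\star\|^2\ge s/8\big)\ge1/64 .$$

On this event $x^\star$ lies in the ball onto which we projected, so $\|x-\sigma x^\star\|^2\ge\sigma^2s/8=R^2/32$.

**From distance to loss.** We have

$$(I-\gamma U)(x-\sigma x^\star)=(\mathcal B\theta_o-\sigma e)+\gamma\mathcal A\theta_o,$$

and the singular values of $I-\gamma U$ are at least $1-\gamma\ge1/(2s)$. Using $\lfloor m/(12n)\rfloor\ge m/(24n)$, on the same event we obtain

$$\frac{\|f(\theta_o)\|^2}m\ge\frac{G^2}{24n}\Big(\|\mathcal A\theta_o\|^2+\|\mathcal B\theta_o-\sigma e\|^2\Big)\ge\frac{G^2\|x-\sigma x^\star\|^2}{192\,ns^2}\ge c\,\frac{G^2R^2\ell^2}{(\delta T)^3}.$$

By Proposition A.3, $\mathbb E[\Phi(\theta_o)\mathbf 1_{Y\le2}]$ is at least the second term of the theorem, where the expectation now includes the erasures. Since $Y$ depends only on $U$, some fixed $U$ with $Y\le2$ gives the same bound.

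**The smooth instance.** This is the standard chain. Let $k=\lfloor8\delta T/\ell\rfloor+2$ and $a=R/\sqrt k$. Give the nodes of $V_A$ and $V_B$, respectively, the losses

$$f_A=\frac L8\Big[(\theta_1-a)^2+\sum_{\substack{2\le j<k\\ j\text{ even}}}(\theta_j-\theta_{j+1})^2\Big],\qquad f_B=\frac L8\sum_{\substack{1\le j<k\\ j\text{ odd}}}(\theta_j-\theta_{j+1})^2,$$

and give all other nodes zero loss. Both functions are $L/2$-smooth. They vanish at the point of $\Theta$ whose first $k$ coordinates equal $a$. Thus Assumption 3.1 holds, and that point minimizes $\Phi$ with value zero.

The span of the first $j$ coordinates is preserved by $\nabla f_A$ for odd $j$ and by $\nabla f_B$ for even $j$. By (∗), each epoch adds at most one nonzero coordinate. By (1), coordinate $k$ of the output is zero. Cauchy–Schwarz then gives

$$\Phi(\theta_o)\ge\tfrac13(f_A+f_B)(\theta_o)\ge\frac{La^2}{24k}=\frac{LR^2}{24k^2}.$$

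Since $k\le10\delta T/\ell$, this is the first term. ∎

### A.3 Proof of Theorem 4.2: Batched matrix-vector products

Fix the random seed. Split each batch into products with $U$ followed by products with $U^*$, giving $2r$ steps. Let $\mathcal F_t$ be the history after $t$ steps.

Let $K_t$ be the span of the queries to $U$ and the answers from $U^*$. Put $K_t'=UK_t$ and $M_t=U\Pi_{K_t}$, where $\Pi_K$ denotes the orthogonal projector onto $K$. The history determines $M_t$. Given $\mathcal F_t$, the remainder $U-M_t$ is a Haar-distributed isometry from $K_t^\perp$ onto $K_t'^\perp$. This follows by induction from the invariance of Haar measure; compare Dereziński et al. (2026, Theorem 3.1).

Define

$$\Gamma_t=(I-\gamma M_t)^{-1},\qquad P_t=\Gamma_t+\Gamma_t^*-I,$$

and define $\Gamma_\infty,P_\infty$ in the same way with $U$ in place of $M_t$. Lemma A.4 below shows that $\Gamma_t=\mathbb E[\Gamma_\infty\mid\mathcal F_t]$. Hence $\Gamma_te$ is the posterior mean of $x^\star$, and $P_t$ is a martingale. Lemma A.6 gives

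$$\mathbb E\|\Gamma_{t+1}e-\Gamma_te\|^2\le C\,\mathbb E\Big[\frac{\operatorname{tr}P_t}n\cdot e^*P_te\Big].$$

By Jensen's inequality and Lemma A.5, $\mathbb E(v^*P_tv)^2\le1+4s/n\le5$ for every fixed unit vector $v$. Averaging over a basis gives $\mathbb E(\operatorname{tr}P_t/n)^2\le5$. By Cauchy–Schwarz, each increment therefore has second moment at most $5C$. Martingale increments are orthogonal and $\Gamma_0e=e$, so

$$\mathbb E\|\hat x-x^\star\|^2\ge\mathbb E\|x^\star\|^2-\mathbb E\|\Gamma_{2r}e\|^2\ge s-1-10Cr .\qquad∎$$

In the lemmas we fix $t$ and drop it from the notation. Write $W=U-M$ and $X=\Pi_{K^\perp}\Gamma\,\Pi_{K'^\perp}$.

**Lemma A.4.** *We have $\|X\|\le1$. If $Z=\Pi_{K'^\perp}Z\,\Pi_{K^\perp}$ and $\|Z\|\le1$, then*

$$(I-\gamma(M+Z))^{-1}=\Gamma+\gamma\Gamma F(Z)\Gamma,\qquad F(Z)=Z(I-\gamma XZ)^{-1}.\tag{3}$$

*Consequently $\mathbb E[\Gamma_\infty\mid\mathcal F_t]=\Gamma_t$.*

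*Proof.* Let $z\in K'^\perp$ and $v=\Gamma z$. Then $v=z+\gamma Mv$ is an orthogonal sum, so $\|v\|^2\le\|z\|^2+\|\Pi_Kv\|^2$. This says $\|Xz\|\le\|z\|$.

It follows that $F=\sum_{j\ge0}Z(\gamma XZ)^j$ converges, and $F=Z+\gamma ZXF=Z+\gamma Z\Gamma F$. Multiplying the right side of (3) on the left by $\Gamma^{-1}-\gamma Z$ therefore gives $I$.

Now take $Z=W$. The conditional law of $W$ is invariant under multiplication by a phase, and the series has no constant term. Hence $\mathbb E[F(W)\mid\mathcal F_t]=0$. ∎

The last identity is a finite-dimensional form of Aleksandrov–Clark spectral averaging.

**Lemma A.5.** *For every fixed unit vector $v$, the variable $v^*P_\infty v=\|\Gamma_\infty v\|^2/s$ has mean $1$ and variance at most $4s/n$.*

*Proof.* Direct multiplication gives, for every $t$ including $t=\infty$,

$$P=\Gamma(I-\gamma^2MM^*)\Gamma^*=\Gamma^*(I-\gamma^2M^*M)\Gamma.\tag{4}$$

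For $M=U$ this is the stated equality. We also have $v^*P_\infty v=1+2\operatorname{Re}\sum_{j\ge1}\gamma^jv^*U^jv$. By phase invariance, the mean is $1$ and the variance is $2\sum_{j\ge1}\gamma^{2j}\,\mathbb E|v^*U^jv|^2$. By conjugation invariance we may average over a uniform $v$. Proposition A.1 then gives

$$\mathbb E|v^*U^jv|^2=\frac{\mathbb E|\operatorname{tr}U^j|^2+n}{n(n+1)}\le\frac2n .$$

Finally, $\sum_{j\ge1}\gamma^{2j}\le s$. ∎

**Lemma A.6.** *For every step,*

$$\mathbb E\big[\|\Gamma_{t+1}e-\Gamma_te\|^2\mid\mathcal F_t\big]\le\frac Cn\operatorname{tr}P_t\cdot e^*P_te .$$

*Proof.* We may assume $n\ge500$, since otherwise no query is made. Condition on $\mathcal F_t$. After choosing bases, $W$ is a Haar unitary of size $n'\ge0.998n$.

We have $M_{t+1}=M+Z$, where $Z=W\Pi$ for products with $U$ and $Z=\Pi W$ for products with $U^*$. Here $\Pi$ is a fixed projector of rank at most $n/500$. It projects onto the span of the components of the queries in $K^\perp$ or $K'^\perp$, respectively.

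In both cases $\|ZXZ\|\le\|\Pi_1W\Pi_2\|$ for fixed projectors of rank at most $n/500$. By Proposition A.1, $\|ZXZ\|\le1/2$ except with probability $e^{-n/25}$. Put

$$b(W)=\max\{\|(I-\gamma ZX)^{-1}\|,\ \|(I-\gamma XZ)^{-1}\|\}.$$

When $\|ZXZ\|\le1/2$, the identity $(I-B)^{-1}=(I+B)(I-B^2)^{-1}$ gives $b\le4$. In all cases $b\le1/(1-\gamma)\le2n$. Hence

$$\mathbb Eb^4\le256+16n^4e^{-n/25}\le C .$$

Differentiating $F$ gives

$$dF=(I-\gamma ZX)^{-1}\,dZ\,(I-\gamma XZ)^{-1},\qquad\|dZ\|_F\le\|dW\|_F .$$

Also $\mathbb EF(Z)=0$ by phase invariance. Apply the variance inequality of Proposition A.1 to real and imaginary parts. For fixed vectors $a,w$ this yields

$$\mathbb E|a^*F(Z)w|^2\le\frac{12}{n'}\,\mathbb Eb^4\,\|a\|^2\|w\|^2\le\frac Cn\|a\|^2\|w\|^2 .$$

Take $w=\Pi_{K^\perp}\Gamma e$ and $a=\Pi_{K'^\perp}\Gamma^*e_j$, and sum over $j$. By (3),

$$\mathbb E\|\Gamma_{t+1}e-\Gamma e\|^2\le\frac Cn\,\|\Gamma\,\Pi_{K'^\perp}\|_F^2\,\|\Pi_{K^\perp}\Gamma e\|^2 .$$

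Since $I-\gamma^2MM^*\succeq\Pi_{K'^\perp}$ and $I-\gamma^2M^*M\succeq\Pi_{K^\perp}$, identity (4) bounds the last two factors by $\operatorname{tr}P$ and $e^*Pe$. ∎

### A.4 Proof of Theorem 4.3: Upper bound

Rescale so that $G=R=1$. Then $L\le1$, and on $\Theta$ we have $\|J\|_F\le1$ and $\|J(\theta)-J(\theta')\|_F\le\|\theta-\theta'\|$. For a large constant $C_1$, set

$$N=\Big\lceil C_1\big(1+\sqrt{L/\epsilon}+\Lambda(\alpha\epsilon D)^{-1/3}\big)\Big\rceil,\qquad H=\epsilon N^2/8\ge\max\{L,\epsilon\}.$$

The quantities $m,D,N,H,1/H,\alpha$ and $1/\epsilon$ are all at most $e^{O(\Lambda)}$. Take $I=\lceil C_2\Lambda\rceil$, and compute all products by Lemma A.7 with tolerance $\zeta=e^{-C_3\Lambda}$. The constants $C_1,C_2,C_3$ are chosen large in this order.

By Lemmas A.7 and A.8, with probability at least $1-\epsilon/4$, all products meet their tolerance and

$$\|E_t\|^2\le\frac{C\ln^3(2N/\epsilon)}{DN}\le\frac{\alpha H}2\quad\text{for all }t.\tag{5}$$

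The second inequality holds for large $C_1$, because $\alpha\epsilon DN^3\ge C_1^3\Lambda^3$ and $\ln(2N/\epsilon)\le\ln C_1+C\Lambda$. We work on this event.

Define

$$\psi_t(x)=h\big(f(y_t)+\sqrt m\,J(y_t)(x-y_t)\big)+\tfrac H2\|x-y_t\|^2 .$$

Convexity and smoothness of the losses give $\Phi\le\psi_t\le\Phi+\frac H2\|\cdot-y_t\|^2$. Let $\bar x_t$ minimize $\psi_t$ over $\Theta_t$. Lemma A.9 shows that

$$\|x_{t+1}-\bar x_t\|\le\frac{\epsilon}{8N(1+4H)}.\tag{6}$$

Let $\theta^\star$ minimize $\Phi$ over $\Theta$, and put $x^\circ=(1-\beta_t)x_t+\beta_t\theta^\star\in\Theta_t$. Strong convexity gives $\psi_t(\bar x_t)+\frac H2\|x^\circ-\bar x_t\|^2\le\psi_t(x^\circ)$. The left side is $(1+4H)$-Lipschitz in $\bar x_t\in\Theta$, so by (6) we may replace $\bar x_t$ with $x_{t+1}$ at a cost of $\epsilon/(8N)$. Writing $g_t=\Phi(x_t)-\Phi^*\ge0$, we obtain

$$g_{t+1}+\tfrac{H\beta_t^2}2\|\theta^\star-z_{t+1}\|^2\le(1-\beta_t)g_t+\tfrac{H\beta_t^2}2\|\theta^\star-z_t\|^2+\tfrac\epsilon{8N}.$$

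Divide by $\beta_t^2$ and sum, using $\beta_0=1$ and $(1-\beta_t)/\beta_t^2\le1/\beta_{t-1}^2$. This gives

$$g_N\le\frac{2H}{(N+1)^2}+\frac\epsilon8\le\frac{3\epsilon}8 .$$

On the failure event we still have $x_N\in\Theta$, so $g_N\le2$. Hence $\mathbb Eg_N\le\epsilon$.

Each odd number equals $o_t$ for at most $1+\log_2N$ indices $1\le t<N$, so $\sum_tk_t=O(DN\Lambda)$. By Lemma A.7, the number of rounds is

$$O\Big(\frac\Lambda\delta\sum_{t<N}(k_t+DI)\Big)=O\Big(\frac{DN\Lambda^2}\delta\Big)=O\Big(\frac{\Lambda^3(D+T_\star)}\delta\Big).\qquad∎$$

**Lemma A.7.** *Suppose the root holds $\theta\in\Theta$, vectors $v_1,\dots,v_k\in\mathbb R^d$ and weights $p_1,\dots,p_k\in\mathbb R^m$. Let $\zeta\in(0,1)$. In $O((D+k)\delta^{-1}\ln(2mk/\zeta))$ rounds it can obtain $u(\theta)$, all $J(\theta)v_j$ and all $J(\theta)^\top p_j$. With probability at least $1-\zeta$, the errors are at most $\zeta$, $\zeta\|v_j\|$ and $\zeta\|p_j\|$, respectively.*

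*Proof.* To send $v$ over a link, start from $\hat v=0$ and repeat $\hat v\leftarrow\hat v+Q(v-\hat v)$, as in Huang et al. (2022). After $l$ rounds, $\mathbb E\|\hat v-v\|^2\le(1-\delta)^l\|v\|^2$. We need at most $(2k+1)m$ such transmissions. By Markov's inequality, slots of $O(\delta^{-1}\ln(2mk/\zeta))$ rounds make all their relative errors at most $\zeta/(8D)$, with probability at least $1-\zeta$.

Since $(1+\zeta/(8D))^D-1\le\zeta/4$, induction on depth gives two bounds. A broadcast has relative error at most $\zeta/4$. A sum formed along the tree has error at most $\zeta/4$ times the sum of the norms of its terms.

Broadcast $\theta$, the $v_j$ and the $p_j$, sending each $p_j$ as $m$ scalars. Node $i$ projects its copy of $\theta$ onto $\Theta$ and evaluates its loss and gradient $g_i$ there. Both have error at most $\zeta/4$, and $\|g_i\|\le1$. It returns its loss and the inner products of $g_i$ with its copies of the $v_j$ as scalars. The vectors $p_{j,i}g_i/\sqrt m$ are summed along the tree. The error bounds follow, using $\sum_i|p_{j,i}|/\sqrt m\le\|p_j\|$. With pipelining, each direction takes $O(D+k)$ slots. ∎

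**Lemma A.8.** *Except on an event of probability $\epsilon/8$, if all products meet their tolerance, then the first inequality in (5) holds.*

*Proof.* We have

$$y_{t+1}-y_t=\beta_t(z_{t+1}-z_t)+\beta_{t+1}(z_{t+1}-x_{t+1}),$$

so $\|y_{t+1}-y_t\|\le8/(t+2)$. If $o_t\ge3$, then $t^-\ge2t/3$ and $t-t^-=t/o_t$, which gives $\|A_t\|_F\le12/o_t$. If $o_t=1$, then $\|A_t\|_F\le2$. In both cases $\|A_t\|_F/\sqrt{k_t}\le12/\sqrt{DN}$.

The matrix $A_t$ is determined before $S_t$ is drawn. Except with total probability $\epsilon/8$, for all $t$ we have both the conclusion of Proposition A.2 with $w^2=\ln(32N/\epsilon)$ and the Markov bound $\|S_t\|_F^2\le16Nmk_t/\epsilon$.

A unit vector $x$ orthogonal to $V_t$ is orthogonal to the computed columns of $A_t^\top S_t^\top$. Hence $\|S_tA_tx\|\le2\zeta\|S_t\|_F$. The computed matrix $A_tV_t$ has error at most $2\zeta\sqrt{k_t}$. For large $C_3$ we therefore get

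$$\|E_t-E_{t^-}\|\le\frac{C(1+w)\|A_t\|_F+2\zeta\|S_t\|_F}{\sqrt{k_t}}+2\zeta\sqrt{k_t}\le\frac{C'w}{\sqrt{DN}}$$

with a universal constant $C'$. The sequence $t,t^-,(t^-)^-,\dots,0$ has at most $2+\log_2N$ terms. Summing along it proves the lemma. ∎

**Lemma A.9.** *If (5) holds and all products meet their tolerance, then (6) holds.*

*Proof.* Use the norm $\|(x,p)\|_\circ^2=H\|x\|^2+2\alpha\|p\|^2$. The saddle operator in step 3 is $1$-strongly monotone in this norm. So if its linear terms in $x'$ and $p'$ change by $a$ and $b$, its solution moves by at most $(\|a\|^2/H+\|b\|^2/(2\alpha))^{1/2}$.

With exact products, one repetition is thus a contraction with factor $\|E_t\|/\sqrt{2\alpha H}\le1/2$. Since $\hat J_t+E_t=J(y_t)$, its fixed point satisfies the optimality conditions of the saddle problem $\min_{\Theta_t}\psi_t$. The primal part of the fixed point is therefore $\bar x_t$.

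Inexact products change $a$ by at most $\zeta\sqrt m$ and $b$ by at most $3\zeta$. Since $H,\alpha\ge\epsilon$, they move each iterate by at most $4\zeta\sqrt{m/\epsilon}$. The diameter of $\Theta_t\times\mathcal P$ in this norm is at most $2\sqrt{H+\alpha m}$. Hence

$$\sqrt H\,\|x_{t+1}-\bar x_t\|\le2^{1-I}\sqrt{H+\alpha m}+8\zeta\sqrt{m/\epsilon},$$

which gives (6) for large $C_2$ and $C_3$. ∎
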